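# A Barrier-Free Infeasible-Interior-Point Algorithm and the Number of Linear Solves That a Convex Cone Requires

Claude

*Autonomous unpublished manuscript*

**Abstract**

To a convex cone $K$ we attach a number $\kappa$ that equals, within a factor of 2, the largest Banach–Mazur distance from a bounded cross-section of $K$ to a Euclidean ball. We give an algorithm for monotone linear complementarity problems over $K$ that, from a centered point dominating a solution, attains relative accuracy $\epsilon$ with $O(\kappa\log(\kappa/\epsilon))$ linear solves. Computations involving only the cone are not counted. For every $K$, a deterministic method that sees the matrix only through solves needs $\Omega(\sqrt\kappa)$ of them at an accuracy of order $\kappa^{-3}$, and for some cones it needs $\Omega(\kappa)$. Self-concordance gives no such characterization: there are cones in $\mathbb R^n$ with $\kappa\le3$ on which every self-concordant barrier has parameter $\Omega(n^{1/7})$.

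## 1 Introduction

Let $K\subset\mathbb R^n$, $n\ge2$, be a closed, convex, pointed cone with nonempty interior, and let $K^*$ be its dual. Given a vector $h$ and a positive semidefinite matrix $M$, not necessarily symmetric, the monotone linear complementarity problem over $K$ asks for a pair with

$$y=Mx+h,\qquad (x,y)\in K\times K^*,\qquad x^Ty=0. \tag{1}$$

Interior-point methods use $M$ by solving linear systems. By a *solve* we mean the evaluation of $(M+N)^{-1}c$, $(M^T+N)^{-1}c$, $Mc$, or $M^Tc$. The method chooses the vector $c$ and the positive definite matrix $N$, which may be dense and nonsymmetric. Our question is which property of $K$ determines the number of solves that (1) requires.

For the orthant, Kojima, Mizuno, and Yoshise [8] need $O(\sqrt n)$ iterations to halve the gap from a centered feasible point. Wright [16] obtains a polynomial bound without assuming that a strictly feasible point exists. For general cones, the theory of Nesterov and Nemirovskii [13] replaces $n$ by the parameter $\vartheta$ of a self-concordant barrier, and recent work such as [3] remains within that framework. Lower bounds on $\vartheta$ [5, 13] restrict barrier methods only. Indeed, Bubeck, Cohen, Lee, and Li [2] solve $\ell_p$ regression faster than barrier theory predicts. Lower bounds such as those in [4] allow matrix-vector products but not solves. We know of no earlier quantity that bounds the number of solves from both sides for every cone.

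We start from an observation about Wright's analysis, which uses no barrier. His safe steps reduce the gap and the infeasibility at the same rate, and this bounds a linear functional of the iterates [16, Lemma 3.2]. The neighborhood condition $x_iy_i\ge\gamma\mu$ then converts the linear bound into a scaled Euclidean bound [16, Lemma 3.4]. Such a conversion is possible in any cone, at a price set by how closely its cross-sections resemble ellipsoids. We call the price $\kappa=\kappa(K)$ and prove the following.

* For every $K$, relative accuracy $\epsilon$ is attained with $O(\log(\kappa/\epsilon))$ factorizations and $O(\kappa\log(\kappa/\epsilon))$ solves (Theorem 4.2).
* For every $K$, a deterministic method that has access to $M$ only through solves needs $\Omega(\sqrt\kappa)$ of them for $\epsilon=(25\kappa)^{-3}$ (Theorem 6.4).
* For some cones, such a method needs $\Omega(\kappa)$ solves at a comparable accuracy (Theorem 7.2).
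* Some cones have $\kappa\le3$, although every self-concordant barrier for them has $\vartheta=\Omega(n^{1/7})$ (Theorem 7.3).

Thus $\kappa$ determines the deterministic number of solves up to a square and a logarithm, while no function of $\vartheta$ does.

Both bounds concern a starting point $(x^0,y^0)$ that is centered in the sense of (5) below and satisfies the following condition. If (1) is solvable, every sufficiently large multiple of a centered point qualifies.

**Assumption 1** *Problem (1) has a solution $(x^*,y^*)$ with $x^0-x^*\in K$ and $y^0-y^*\in K^*$.*

The results have three limitations. First, we count solves in exact arithmetic. The algorithm also computes ellipsoids and projections that involve $K$ but not $M$, and for a general cone these may be intractable, as is the universal barrier of [13]. Second, the lower bounds do not cover randomized methods. Third, when $\vartheta$ is comparable to $\kappa$, as for the orthant, short-step barrier methods are faster than our algorithm. For such cones it is our lower bound that has the familiar order $\sqrt\vartheta$.

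Several ideas come from earlier work. Karmarkar [7] bases his step on the inscribed and circumscribed balls of a simplex, and Renegar and Sondjaja [14] approximate hyperbolicity cones by circular cones. Section 5 uses John's contact conditions [6] and is related to the trace-norm description of factorization norms [9]. Section 6 constructs a resisting oracle in the sense of [11].

Section 2 defines $\kappa$ and states the algorithm, which is analyzed in Sections 3 and 4. Section 5 gives a dual formula for $\kappa$, and Section 6 uses it to prove the general lower bound. The examples are in Section 7.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of the singular values. For symmetric positive definite $H$, we set $\|x\|_H=(x^THx)^{1/2}$. The substitution $(x,y)\mapsto(Tx,T^{-T}y)$, with $T$ invertible, preserves everything we discuss. We often use it to make a given $H$ the identity.

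## 2 The Algorithm

Call $(z,s)$ a *rounded pair* if there is a symmetric positive definite $H$, called its *scaling matrix*, such that

$$\|x\|_H\le s^Tx\quad(x\in K),\qquad \|y\|_{H^{-1}}\le z^Ty\quad(y\in K^*). \tag{2}$$

By duality, (2) is equivalent to

$$s+v\in K^*\ \text{ if }\|v\|_{H^{-1}}\le1,\qquad z+u\in K\ \text{ if }\|u\|_H\le1. \tag{3}$$

Let $\mathcal C$ be the set of rounded pairs, and define

$$\kappa(s)=\min\{z^Ts\mid(z,s)\in\mathcal C\},\qquad \kappa(K)=\sup_{s\in\operatorname{int}K^*}\kappa(s). \tag{4}$$

For the orthant, $\mathcal C=\{(z,s)>0\mid z_is_i\ge1\text{ for all }i\}$, with $H=\operatorname{diag}(s_i/z_i)$.

**Lemma 2.1** *The set $\mathcal C$ is closed and convex, $\mathcal C+(K\times K^*)\subset\mathcal C$, and the minimum in (4) is attained for $s\in\operatorname{int}K^*$. If $(z,s)\in\mathcal C$, then $(z/t,ts)\in\mathcal C$ for $t>0$, $z^Ts\ge1$, and $(s^Tx)z-x\in K$ for $x\in K$.*

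*Proof.* Both cones span $\mathbb R^n$. Along a convergent sequence in $\mathcal C$, the inequalities (2) therefore bound $H$ and $H^{-1}$, and a subsequential limit is a scaling matrix for the limiting pair. Hence $\mathcal C$ is closed.

For convexity it now suffices to treat midpoints. Make two scaling matrices $H_1,H_2$ diagonal by a change of variables, and put $H=(H_1H_2)^{1/2}$. The Cauchy–Schwarz inequality gives

$$\|x\|_H\le(\|x\|_{H_1}\|x\|_{H_2})^{1/2}\le\tfrac12(\|x\|_{H_1}+\|x\|_{H_2}),$$

and the same holds for the inverses.

For interior $s$, a small $H$ and a large interior $z$ satisfy (2). The minimum is attained because the sets $\{z\in K\mid z^Ts\le t\}$ are compact. Also, (2) gives $0<z^Ts\le\|z\|_H\|s\|_{H^{-1}}\le(z^Ts)^2$. The other statements follow directly from (2) and (3). ∎

The next lemma gives the geometric meaning of $\kappa$. Let $B_s=\{x\in K\mid s^Tx=1\}$.

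**Lemma 2.2** *Let $s\in\operatorname{int}K^*$. If $c+E\subset B_s\subset c+RE$ for an ellipsoid $E\subset s^\perp$ centered at $0$, then $((1+R)c,s)\in\mathcal C$, so that $\kappa(s)\le1+R$. Conversely, such $c$ and $E$ exist with $R=2\kappa(s)$.*

*Proof.* Let $|\cdot|$ be the norm on $s^\perp$ with unit ball $E$. For $u\in s^\perp$, define

$$\|tc+u\|_H^2=\frac{t^2}{1+R}+\frac{|u|^2}{R(1+R)}.$$

On $K$ we have $|u|\le Rt$, which gives the first half of (2). If $\|tc+u\|_H\le1$, then $|t|+|u|\le1+R$ by Cauchy–Schwarz. Hence $(1+R+t)c+u\in K$, which is the second half of (3).

Conversely, let $(z,H)$ attain $\kappa(s)$. Take $c=z/\kappa(s)$ and $E=\{u\in s^\perp\mid\|u\|_H\le1/\kappa(s)\}$. Then $c+E\subset B_s$ by (3), and $\|x-c\|_H\le2$ on $B_s$ by (2). ∎

John's theorem [6] now gives $\kappa(K)\le n$. Moreover, $\kappa(K)\le\vartheta$ if $K$ has a $\vartheta$-logarithmically homogeneous self-concordant barrier $F$. Indeed, each interior $s$ equals $-F'(z)$ for some $z$ with $z^Ts=\vartheta$, and the primal and dual Dikin ellipsoids give (3) with $H=F''(z)$; see [13, Sections 2.3 and 2.4].

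Fix a number $\kappa\ge\kappa(K)$. The starting point is required to satisfy, for some $\mu_0>0$,

$$(x^0,y^0)\in\sqrt{\mu_0}\,\mathcal C,\qquad g_0:=(x^0)^Ty^0\le\kappa\mu_0. \tag{5}$$

Let $H_0$ be a scaling matrix of $(x^0,y^0)/\sqrt{\mu_0}$, and let $r^0=y^0-Mx^0-h$. An *$\epsilon$-solution* is a pair in $K\times K^*$ with

$$x^Ty\le\epsilon g_0,\qquad \|y-Mx-h\|_{H_0^{-1}}\le\epsilon\|r^0\|_{H_0^{-1}}. \tag{6}$$

Put $\nu_k=2^{-k}$ and $\mu_k=\nu_k\mu_0$. The $k$th iterate will lie in $\mathcal F(\nu_k)\cap\mathcal N(\mu_k)$, where

$$\mathcal F(\nu)=\{(x,y)\mid y-Mx-h=\nu r^0\},\qquad \mathcal N(\mu)=\{(x,y)\in\sqrt\mu\,\mathcal C\mid x^Ty\le8\kappa\mu\}.$$

Given a scaling matrix $H$ of $(x^k,y^k)/\sqrt{\mu_k}$, we parametrize $\mathcal F(\nu_{k+1})$ by the solutions $(x(w),y(w))$ of

$$\begin{bmatrix}M&-I\\H&I\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}-h-\nu_{k+1}r^0\\w\end{bmatrix}. \tag{7}$$

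With distances measured in the norm $(\|x\|_H^2+\|y\|_{H^{-1}}^2)^{1/2}$, define

$$\mathcal D_k=\tfrac14(x^k,y^k)+\tfrac34\sqrt{\mu_k}\,\mathcal C,\qquad f_k(w)=x(w)^Ty(w)+200\kappa\operatorname{dist}\big((x(w),y(w)),\mathcal D_k\big)^2. \tag{8}$$

We reduce $f_k$ by Nesterov's accelerated gradient method in the projected form of [1, Theorem 4.4]. Let $f$ be convex with an $L$-Lipschitz gradient, and let $\mathcal B$ be a ball of radius $R$ about $0$. Then $J$ steps from $0$, each using one gradient, produce $w\in\mathcal B$ with

$$f(w)\le\min_{\mathcal B}f+\frac{2LR^2}{(J+1)^2}. \tag{9}$$

The algorithm is as follows.

> **Given** $\kappa\ge\kappa(K)$ and $(x^0,y^0)$ satisfying (5);
>
> **for** $k=0,1,2,\dots$
>
> 1. Choose a scaling matrix $H$ of $(x^k,y^k)/\sqrt{\mu_k}$, and factor $M+H$.
> 2. Apply $J=\lceil561\kappa\rceil$ accelerated steps to $f_k$ in the norm $\|\cdot\|_{H^{-1}}$, with $L=401\kappa$ and $R=14\kappa\sqrt{\mu_k}$, to obtain $w$.
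> 3. Set $(x^{k+1},y^{k+1})=(x(w),y(w))$.
>
> **end for**

For the orthant, the matrix in (7) is the usual primal-dual Newton matrix up to row scaling, and projection onto $\mathcal D_k$ splits into $n$ planar problems.

## 3 Technical Results

Without a barrier there is no central path to appeal to. We first show that well-centered feasible points exist nevertheless.

**Lemma 3.1** *If $q\in K$ and $p\in K^*$, then*

$$\inf_{(z,s)\in\mathcal C}(p^Tz+q^Ts)\le2\sqrt{\kappa\,p^Tq}.$$

*Proof.* If $p$ is interior, choose $(z,p)\in\mathcal C$ with $p^Tz\le\kappa$. The pair $(z/t,tp)$ gives a value of at most $\kappa/t+tp^Tq$, and we take the infimum over $t>0$. For general $p$, add a small interior vector of $K^*$, which can only increase the left side, and pass to the limit. ∎

**Lemma 3.2** *Under Assumption 1, for every $\nu\in(0,1]$ and $\mu>0$, the set $\mathcal F(\nu)\cap\sqrt\mu\,\mathcal C$ contains a pair with $x^Ty\le\kappa\mu$.*

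*Proof.* By scaling, assume that $\mu=1$. The set $\mathcal F=\mathcal F(\nu)$ contains the point $(\bar x,\bar y)=\nu(x^0,y^0)+(1-\nu)(x^*,y^*)$, which is interior to $K\times K^*$.

Suppose that $\mathcal F$ misses the interior of $\mathcal C$. Then some nonzero functional $p^Tx+q^Ty$ is constant on $\mathcal F$ and at least as large on $\mathcal C$. Constancy gives $p+M^Tq=0$, and Lemma 2.1 gives $p\in K^*$ and $q\in K$. Hence $0\le p^Tq=-q^TMq\le0$. By Lemma 3.1, the infimum of the functional on $\mathcal C$ is zero. Its value at $(\bar x,\bar y)$ is positive, a contradiction.

Monotonicity gives $x^Ty\ge\bar y^Tx+\bar x^Ty-\bar x^T\bar y$ on $\mathcal F$. The gap therefore attains its minimum over $\mathcal F\cap\mathcal C$, say at $(x,y)$. Since $\mathcal F$ meets the interior of $\mathcal C$, the normal cone of the intersection is the sum of the two normal cones [15, Corollary 23.8.1]. Thus there is a functional $(p,q)\in K^*\times K$, minimized over $\mathcal C$ at $(x,y)$, such that

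$$(y-p)+M^T(x-q)=0.$$

It follows that $(x-q)^T(y-p)\le0$. By Lemma 3.1,

$$x^Ty\le p^Tx+q^Ty-p^Tq\le2\sqrt{\kappa\,p^Tq}-p^Tq\le\kappa.\qquad∎$$

Inequality (10) below is the conic form of [16, Lemma 3.2], which Wright relates to a lemma of Potra.

**Lemma 3.3** *Suppose that Assumption 1 holds and $0\le\nu'\le\nu\le1$. Let $(x,y)\in\mathcal F(\nu)$ and $(x',y')\in\mathcal F(\nu')$ lie in $K\times K^*$. Then*

$$\nu\big((y^0)^Tx+(x^0)^Ty\big)\le x^Ty+\nu g_0, \tag{10}$$

$$(x-x')^T(y-y')\ge-(\nu-\nu')\big((y^0)^Tx'+(x^0)^Ty'\big)-(\nu-\nu')^2g_0. \tag{11}$$

*Proof.* Put $\hat x=x^0-x^*$, $\hat y=y^0-y^*$, and $\phi(x,y)=\hat y^Tx+\hat x^Ty$. Then $r^0=\hat y-M\hat x$ and $g_0=\hat x^T\hat y+\phi(x^*,y^*)$. With $\delta=\nu-\nu'$, we have $y-y'-\delta\hat y=M(x-x'-\delta\hat x)$. Monotonicity gives

$$(x-x')^T(y-y')\ge\delta\phi(x,y)-\delta\phi(x',y')-\delta^2\hat x^T\hat y.$$

This implies (11), because $0\le\phi(x,y)\le(y^0)^Tx+(x^0)^Ty$ on $K\times K^*$. Taking $(x',y')=(x^*,y^*)$ gives

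$$\nu\phi(x,y)+(y^*)^Tx+(x^*)^Ty\le x^Ty+\nu g_0,$$

which implies (10). ∎

**Theorem 3.4** *Suppose that Assumption 1 holds and $(x^k,y^k)\in\mathcal F(\nu_k)\cap\mathcal N(\mu_k)$. Then there is a pair $(\tilde x,\tilde y)\in\mathcal F(\nu_{k+1})\cap\mathcal D_k$ with*

$$\tilde x^T\tilde y\le\tfrac72\kappa\mu_k,\qquad\|\tilde x\|_H+\|\tilde y\|_{H^{-1}}\le14\kappa\sqrt{\mu_k}.$$

*Proof.* We omit the index $k$. Lemma 3.2 provides $(x',y')\in\mathcal F(\nu/3)\cap\sqrt\mu\,\mathcal C$ with gap at most $\kappa\mu$. Apply (10) to this pair and substitute in (11). Since $\nu g_0\le\kappa\mu$,

$$(x-x')^T(y-y')\ge-\left(\tfrac83+\tfrac49\right)\kappa\mu\ge-4\kappa\mu.$$

Consequently $y^Tx'+x^Ty'\le13\kappa\mu$.

The pair $(\tilde x,\tilde y)=\frac14(x,y)+\frac34(x',y')$ lies in $\mathcal F(\nu/2)\cap\mathcal D_k$, and

$$\tilde x^T\tilde y=\tfrac14x^Ty+\tfrac34(x')^Ty'-\tfrac3{16}(x-x')^T(y-y')\le\tfrac72\kappa\mu.$$

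Finally, (2) gives

$$\sqrt\mu\,(\|\tilde x\|_H+\|\tilde y\|_{H^{-1}})\le y^T\tilde x+x^T\tilde y\le\left(4+\tfrac{39}4\right)\kappa\mu.\qquad∎$$

## 4 Linear Convergence and Complexity

**Lemma 4.1** *Under the hypotheses of Theorem 3.4, $(x^{k+1},y^{k+1})\in\mathcal F(\nu_{k+1})\cap\mathcal N(\mu_{k+1})$.*

*Proof.* Normalize so that $H=I$ and $\mu_k=1$. A change $\Delta w$ changes the solution of (7) by $(u,v)$, where $u+v=\Delta w$ and $v=Mu$. Hence

$$0\le u^Tv\le\tfrac14\|\Delta w\|^2,\qquad\|u\|^2+\|v\|^2\le\|\Delta w\|^2.$$

Since $\mathcal D_k$ is closed and convex, $f_k$ is convex, and its gradient has Lipschitz constant at most $400\kappa+\frac12\le L$.

The pair of Theorem 3.4 has parameter $\tilde w=\tilde x+\tilde y$, with $\|\tilde w\|\le R$ and $f_k(\tilde w)\le\frac72\kappa$. By (9), the computed point satisfies

$$f_k(w)\le\tfrac72\kappa+\frac{2\cdot401\cdot14^2}{561^2}\,\kappa\le4\kappa.$$

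Write $(x,y)=(x(w),y(w))$. We have shown that $x^Ty\le4\kappa=8\kappa\mu_{k+1}$.

Let $d$ be the distance from $(x,y)$ to $\mathcal D_k$, which is a subset of $K\times K^*$. By monotonicity on $\mathcal F(\nu_{k+1})$,

$$x^Ty\ge\tilde y^Tx+\tilde x^Ty-\tilde x^T\tilde y\ge-14\kappa d-\tfrac72\kappa.$$

Therefore $200d^2\le14d+\frac{15}2$, and so $d<\frac14$. By (3), adding a vector of norm less than $\frac14$ to $\frac14(x^k,y^k)$ leaves it in $K\times K^*$. Lemma 2.1 now gives $(x,y)\in\frac34\mathcal C\subset2^{-1/2}\mathcal C$. ∎

**Theorem 4.2** *Let $\kappa\ge\kappa(K)$, and suppose that (5) and Assumption 1 hold. Then the iterates lie in $K\times K^*$ and satisfy*

$$y^k-Mx^k-h=2^{-k}r^0,\qquad(x^k)^Ty^k\le8\kappa\mu_02^{-k}.$$

*They are bounded, and all their limit points solve (1). For $\epsilon\in(0,1)$, an $\epsilon$-solution is obtained in $\lceil\log_2(8\kappa/\epsilon)\rceil$ iterations, each using one factorization and at most $1125\kappa$ solves.*

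*Proof.* The displayed relations follow from Lemma 4.1 by induction, and boundedness follows from (10). The iteration count uses $g_0\ge\mu_0$, which holds by Lemma 2.1. A gradient of $f_k$ requires one solve with $M+H$, one projection onto $\mathcal D_k$, and one solve with $M^T+H$. An iteration thus takes $2J+1\le1125\kappa$ solves. ∎

## 5 Bounds for Slack Matrices

A *slack matrix* of $K$ is a matrix $G=(x_i^Ty_j)$ formed from finitely many $x_i\in K$ and $y_j\in K^*$. For positive weights $\alpha_i,\beta_j$, let $G(\alpha,\beta)$ have entries $G_{ij}/\sqrt{\alpha_i\beta_j}$. This is again a slack matrix. Since $G\ge0$, the Cauchy–Schwarz inequality shows that

$$\|G(\alpha,\beta)\|\le1\quad\text{if $\alpha$ and $\beta$ are the row and column sums of }G. \tag{12}$$

**Lemma 5.1** *Let $P$ and $Q$ be matrices with ranges $X,Y\subset\mathbb R^n$, and let $S$ be the diagonal matrix of the $m$ nonzero singular values of $P^TQ$. There are linear surjections $A:X\to\mathbb R^m$ and $B:Y\to\mathbb R^m$ such that*

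$$x^Ty=(Ax)^T(By)\qquad(x\in X,\ y\in Y) \tag{13}$$

*and $(AP)(AP)^T=(BQ)(BQ)^T=S$.*

*Proof.* Write $P^TQ=USV^T$, where $U$ and $V$ have orthonormal columns. Set $A=S^{-1/2}V^TQ^T$ and $B=S^{-1/2}U^TP^T$. Then $AP=S^{1/2}U^T$ and $BQ=S^{1/2}V^T$. ∎

**Lemma 5.2** *Let $z$ attain $\sigma=\kappa(s)$. There are finitely many nonzero $x_i\in K$ and $y_j\in K^*$, spanning the same subspace, with $\sum y_j=s$ and $s^T\sum x_i=\sigma$ in coordinates where the scaling matrix is $I$. For all positive weights, their slack matrix satisfies*

$$\|G(\alpha,\beta)\|_*\ge\sigma^2\Big(\sum\alpha_i\sum\beta_j\Big)^{-1/2}. \tag{14}$$

*Proof.* The pair $(z,H)=(z,I)$ minimizes $z^Ts$ subject to (2). The constraints are smooth in $(z,H)$ and may be indexed by the compact sets of unit vectors in $K$ and $K^*$. John's multiplier theorem [6] states that a nontrivial nonnegative combination of the gradients of the objective and of finitely many active constraints vanishes. Absorbing the constraint multipliers into the vectors, we obtain

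$$\|x_i\|=s^Tx_i,\qquad\|y_j\|=z^Ty_j,\qquad\sum y_j=\lambda_0s,\qquad\sum\frac{x_ix_i^T}{\|x_i\|}=\sum\frac{y_jy_j^T}{\|y_j\|}=:W.$$

If $\lambda_0=0$, pointedness of $K^*$ forces all multipliers to vanish. We may thus take $\lambda_0=1$. Both families span the range of $W$, and $s^T\sum x_i=\operatorname{tr}W=z^Ts=\sigma$.

Let $P$ and $Q$ have columns $x_i/\sqrt{\alpha_i}$ and $y_j/\sqrt{\beta_j}$. For symmetric positive definite $Z$,

$$\|ZP\|_F\Big(\sum\alpha_i\Big)^{1/2}\ge\sum\|Zx_i\|\ge\operatorname{tr}(ZW).$$

Similarly, $\|Z^{-1}Q\|_F(\sum\beta_j)^{1/2}\ge\operatorname{tr}(Z^{-1}W)$. Since $\operatorname{tr}(ZW)\operatorname{tr}(Z^{-1}W)\ge\sigma^2$, the product $\|ZP\|_F\|Z^{-1}Q\|_F$ is at least the right side of (14).

Now apply Lemma 5.1 to $P_\delta=[P,\delta I]$ and $Q_\delta=[Q,\delta I]$. Here $B=A^{-T}$, and $Z=(A^TA)^{1/2}$ gives

$$\|ZP\|_F\|Z^{-1}Q\|_F\le\|ZP_\delta\|_F\|Z^{-1}Q_\delta\|_F=\|P_\delta^TQ_\delta\|_*.$$

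Letting $\delta\to0$ proves (14). ∎

**Theorem 5.3** *We have $\kappa(K)=\sup\|G\|_*/\|G\|$, where the supremum is over the nonzero slack matrices of $K$.*

*Proof.* In Lemma 5.2, take the row and column sums as weights. They are positive because the two families have the same span, and each set of weights sums to $\sigma$. By (12) and (14), the supremum is at least $\kappa(s)$ for every interior $s$.

Conversely, let $G=P^TQ$ be a slack matrix. By appending small cone vectors and using continuity, we may assume that $P$ and $Q$ have rank $n$. Let $(z,s)$, with scaling matrix $H$, minimize $\|P^Ts\|^2+\|Q^Tz\|^2$ over $\mathcal C$. Put $a=P^Ts\ge0$ and $b=Q^Tz\ge0$. By convexity, $(z,s)$ also minimizes the linear functional $(Qb)^Tz+(Pa)^Ts$ over $\mathcal C$. Lemma 3.1 gives

$$2\|a\|\|b\|\le\|a\|^2+\|b\|^2\le2\sqrt{\kappa(K)\,a^TGb}.$$

Hence $\|a\|\|b\|\le\kappa(K)\|G\|$. By (2),

$$\|G\|_*\le\|H^{1/2}P\|_F\|H^{-1/2}Q\|_F\le\|a\|\|b\|.\qquad∎$$

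It follows that $\kappa(K^*)=\kappa(K)$. Block-diagonal scaling matrices and slack matrices show that $\kappa$ is additive over Cartesian products. Identity slack matrices and the usual barriers give $\kappa=n$ for the orthant and $\kappa=r$ for the semidefinite cone of order $r$.

## 6 A Lower Bound for Every Cone

A *method* in this section is deterministic. It is given $K$, $h$, $\epsilon$, and the starting point with $H_0$. It learns about $M$ through solves, and its other computations are unrestricted.

We reduce the question to a game about an unknown subspace $\mathcal L$. A *query* is a pair $(N,c)$ with $N$ positive definite. Its answer is the unique $(u,v)\in\mathcal L\times\mathcal L^\perp$ with $Nu+v=c$.

An opponent postpones the choice of $\mathcal L$. It keeps subspaces $X$ and $Y$ with $Y^\perp\subset X$, both initially $\mathbb R^n$. It answers with a pair satisfying

$$u\in X,\qquad v\in Y,\qquad Nu+v=c,\qquad u^Tv=0,$$

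and then replaces $X$ by $X\cap v^\perp$ and $Y$ by $Y\cap u^\perp$. This preserves $Y^\perp\subset X$. At the end, every answer has $u\in Y^\perp$ and $v\in X^\perp$, so all answers are correct for $\mathcal L=X$.

The opponent *survives $T$ queries at $(z,s)\in\mathcal C$* if it can always answer so that, after $T$ queries, there are

$$\bar x\in X\cap(z+K),\qquad\bar y\in Y\cap(s+K^*),\qquad\text{with}\quad\bar x^T\bar y\le8z^Ts. \tag{15}$$

**Lemma 6.1** *Suppose that the opponent survives $T\ge2$ queries at $(z,s)$. Put $\sigma=z^Ts$ and $(x^0,y^0)=8\sigma(z,s)$, and let $\epsilon\le(25\sigma)^{-3}$. For every method there is a problem (1), with $M$ symmetric and Assumption 1 satisfied, on which the method does not return an $\epsilon$-solution within $T-2$ solves.*

*Proof.* Take coordinates with $H_0=I$. The problem will have $M$ equal to the orthogonal projector onto $\mathcal L^\perp$, and $h=Mz$.

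Each solve costs one query. The product $Mc$ is the vector $v$ returned for $(I,c)$. The vector $(M+N)^{-1}c$ is $u+v$ for the query $\big((I+N^{-1})^{-1},(I+N)^{-1}c\big)$. We spend one query to define $h$, and then run the method against the opponent. If the method returns $(x,y)$ within $T-2$ solves, we make the further query $(I,x+z)$. We add arbitrary queries to reach $T$ and set $\mathcal L=X$.

By (15), $s^T\bar x\le8\sigma$ and $\|\bar y\|\le z^T\bar y\le8\sigma$. The pair $(x^*,y^*)=(\bar x-z,0)$ solves (1), and $\|x^*\|\le8\sigma$. Lemma 2.1 shows that Assumption 1 holds. Since $\|z\|,\|s\|\le\sigma$, we have $g_0=64\sigma^3$ and $\|r^0\|\le17\sigma^2$.

Suppose that $(x,y)$ is an $\epsilon$-solution, with residual $r=y-Mx-h$. Let $x+z=u+v$ be the answer to the further query, so that $v=y-r$. Put $t=s^T(x+z)\ge\sigma$. Since $\bar y\perp u$,

$$t\le\bar y^T(x+z)=\bar y^Tv\le8\sigma\|v\|.$$

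Since $v\perp\bar x$ and $\|x\|\le t$,

$$\|v\|^2=v^T(x+z-\bar x)=(y-r)^T(x-x^*)\le x^Ty+9t\|r\|.$$

Combining these inequalities with (6) gives

$$1\le64\sigma^2\left(\frac{64\sigma^3\epsilon}{t^2}+\frac{153\sigma^2\epsilon}{t}\right)\le13888\,\sigma^3\epsilon<1,$$

a contradiction. ∎

The next lemma removes the part of a query that earlier answers determine.

**Lemma 6.2** *Let $Y^\perp\subset X$, and let $A:X\to\mathbb R^m$ and $B:Y\to\mathbb R^m$ be linear surjections satisfying (13). For each query $(N,c)$ there are a positive definite $N'$ and a vector $c'$ such that*

$$\{(Au,Bv)\mid u\in X,\ v\in Y,\ Nu+v=c\}=\{(\xi,\eta)\mid N'\xi+\eta=c'\}.$$

*Proof.* By (13), $\ker A=Y^\perp$ and $\ker B=X^\perp$, so $m=\dim X+\dim Y-n$. The map $(u,v)\mapsto Nu+v$ is injective on $Y^\perp\times Y$, and hence maps this space onto $\mathbb R^n$. The solutions in $X\times Y$ therefore form an affine space of dimension $m$. Each nonzero direction $(u,v)$ of that space satisfies

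$$(Au)^T(Bv)=-u^TNu<0.$$

Thus $Au$ parametrizes the space, and $-Bv$ depends on it affinely with positive definite linear part. ∎

If $c'=0$, the opponent takes $\xi=\eta=0$, and $X$ and $Y$ do not change. Otherwise it uses the following lemma.

**Lemma 6.3** *Let $a$ and $b$ be random unit vectors in $\mathbb R^m$, defined on finite probability spaces, with*

$$\mathbb E\,aa^T=\mathbb E\,bb^T\preceq I/\tau,\qquad\tau\ge2\cdot10^8.$$

*In each space, let a set of outcomes of probability at least $8/9$ be called admissible. Let $N$ be positive definite and $c\ne0$. Then there are admissible outcomes $a_1,a_2,b_1,b_2$ and nonzero vectors $\xi,\eta$ such that $N\xi+\eta=c$, $\xi^T\eta=0$, and*

*(i) $a_1^T\eta$ and $a_2^T\eta$ have opposite signs and magnitudes at least $\|\eta\|/12$;*

*(ii) $b_1^T\xi$ and $b_2^T\xi$ have opposite signs and magnitudes at least $\|\xi\|/12$;*

*(iii) any two of $a_1,a_2,b_1,b_2$ have an inner product of magnitude at most $\delta=105/\sqrt\tau$.*

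*Proof.* For $\lambda>0$, write $\xi=(w+w')/2$ and $\eta=\lambda(w-w')/2$. The two equations become $w=Cw'+g$ and $\|w\|=\|w'\|$, where

$$C=(\lambda I+N)^{-1}(\lambda I-N),\qquad g=2(\lambda I+N)^{-1}c\ne0.$$

Positive definiteness gives $\|C\|<1$. As $\lambda$ runs from $0$ to $\infty$, the matrix $C$ runs from $-I$ to $I$. We can therefore fix $\lambda$ so that $\mathbb E\,a^TCa=\mathbb E\,b^TCb=0$.

The variables $a^T(I-C)a$ and $b^T(I+C)b$ lie in $[0,2]$ and have mean 1. Each is thus at least $1/2$ with probability at least $1/3$. Draw $a_1,a_2,b_1,b_2$ independently. With probability at least $(2/9)^4$, all four are admissible and

$$a_i^T(I-C)a_i\ge\tfrac12,\qquad b_i^T(I+C)b_i\ge\tfrac12\qquad(i=1,2).$$

Consider the 22 numbers $e^Te'$, $e^TCe'$, and $e^Tg/\|g\|$, where $e$ and $e'$ are different draws. Each has second moment at most $1/\tau$. The probability that one of them exceeds $\delta$ in magnitude is at most $22/105^2<(2/9)^4$. We may thus fix four outcomes with all these properties. This gives (iii), and $\delta<1/100$.

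The vector $a_1-a_2+b_1-b_2$ is nonzero and has norm at most $2.03$. Let $d$ be its normalization. Since $\|C\|<1$, there is a $t>0$ with $\|tCd+g\|=t$, and then $\|g\|\le2t$. Take $w'=td$. The vectors

$$-\frac{2\eta}{\lambda t}=(I-C)d-\frac gt,\qquad\frac{2\xi}{t}=(I+C)d+\frac gt$$

have norm at most 2. The inner products of the first with $a_1$ and $-a_2$, and of the second with $b_1$ and $-b_2$, are all at least

$$\frac{1/2-6\delta}{2.03}-2\delta>\frac16.$$

This proves (i) and (ii). ∎

**Theorem 6.4** *For every cone $K$, with $\kappa=\kappa(K)$, there is a starting point satisfying (5) with the following property. Any deterministic method that finds a $(25\kappa)^{-3}$-solution of every problem (1) with symmetric $M$ satisfying Assumption 1 uses at least $5\cdot10^{-6}\sqrt\kappa-2$ solves on one of them.*

*Proof.* Choose $s$ with $\sigma=\kappa(s)\ge\kappa/4$, and let $z$ attain $\kappa(s)$, with scaling matrix $I$. Put $T=\lfloor10^{-5}\sqrt\sigma\rfloor$. We may assume that $T\ge2$, so that $\sigma\ge10^{10}$. By Lemma 6.1, it suffices to show that the opponent survives $T$ queries at $(z,s)$.

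The opponent keeps nonzero vectors $x_i\in K$ that span $X$ and $y_j\in K^*$ that span $Y$. It changes them only by adding elements of the respective cones. Write

$$\bar x=\sum x_i,\qquad\bar y=\sum y_j,\qquad\ell=\bar x^T\bar y.$$

Initially the families are those of Lemma 5.2, together with the vectors $(z\pm e_l)/(2n)$ and $(s\pm e_l)/(2n)$, respectively, where $e_1,\dots,e_n$ are the coordinate vectors. These lie in the cones by (3), and each family spans $\mathbb R^n$. Initially $\ell=4\sigma$, and at all times $\bar x\in z+K$ and $\bar y\in s+K^*$. It remains to keep $\ell\le8\sigma$.

Suppose that $t<T$ queries have been answered and that $\ell\le8\sigma$. Suppose also that each answer has changed each family, regarded as a matrix, by a term of rank at most 2. Let $G$ be the current slack matrix, with row sums $\alpha_i=x_i^T\bar y>0$ and column sums $\beta_j=\bar x^Ty_j>0$.

Then $G=G^0+\Delta$, where $G^0$ is the initial slack matrix, $0\le\Delta\le G$ entrywise, and $\operatorname{rank}\Delta\le4t$. By (12), both $G(\alpha,\beta)$ and $\Delta(\alpha,\beta)$ have norm at most 1. Applying (14) to a submatrix of $G^0$, we obtain

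$$\tau:=\|G(\alpha,\beta)\|_*\ge\frac{\sigma^2}{\ell}-4t\ge\frac{\sigma}{16}. \tag{16}$$

Apply Lemma 5.1 to the columns $x_i/\sqrt{\alpha_i}$ and $y_j/\sqrt{\beta_j}$. This gives maps $A,B$ and a matrix $S\preceq I$ of trace $\tau$. Define random unit vectors by

$$a=\frac{Ax_i}{\|Ax_i\|}\ \text{ with probability }\frac{\|Ax_i\|^2}{\alpha_i\tau},\qquad b=\frac{By_j}{\|By_j\|}\ \text{ with probability }\frac{\|By_j\|^2}{\beta_j\tau}.$$

Both have second-moment matrix $S/\tau$. The ratio $\alpha_i/\|Ax_i\|$ has second moment $\ell/\tau$. Call $i$ admissible if this ratio is at most $3\sqrt{\ell/\tau}$, and define admissible $j$ in the same way. Markov's inequality shows that the hypotheses of Lemma 6.3 on $a$ and $b$ hold.

Reduce the next query by Lemma 6.2. If $c'=0$, nothing changes. Otherwise take $(\xi,\eta)$ from Lemma 6.3 and answer with the corresponding $(u,v)$, which satisfies $u^Tv=0$ by (13). Let $i_1$ and $i_2$ be the indices of $a_1$ and $a_2$. By (i), we can make each $x_i$ orthogonal to $v$ by adding $t_ix_k/\|Ax_k\|$, for a suitable $k\in\{i_1,i_2\}$, where

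$$0\le t_i\le12\,|\eta^TAx_i|/\|\eta\|.$$

By Cauchy–Schwarz,

$$\sum t_i\le12\Big(\sum\alpha_i\Big)^{1/2}\frac{(\eta^TS\eta)^{1/2}}{\|\eta\|}\le12\sqrt\ell.$$

This change has rank at most 2. The new family together with the old $x_{i_2}$ spans $X$, so the new family spans $X\cap v^\perp$. We treat the $y_j$ in the same way, using (ii).

Admissibility bounds each of the two first-order changes in $\ell$ by $12\sqrt\ell\cdot3\sqrt{\ell/\tau}$. Property (iii) bounds the product of the two changes by $144\ell\delta$. By (16), $\ell$ is multiplied by at most

$$1+\frac{72+144\cdot105}{\sqrt\tau}\le1+\frac{61000}{\sqrt\sigma}.$$

By induction, $\ell\le4\sigma e^{0.61}<8\sigma$ throughout the $T$ queries. ∎

Theorems 4.2 and 6.4 together give the following characterization.

**Corollary 6.5** *For a family of cones, the following are equivalent.*

*(i) There are a constant $C$ and, for each cone, a deterministic method that finds an $\epsilon$-solution in at most $C\log(1/\epsilon)$ solves, whenever $\epsilon\le1/2$, Assumption 1 holds, and (5) holds with $\kappa=\kappa(K)$.*

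*(ii) The bounded cross-sections $B_s$ of all cones in the family are within a uniformly bounded Banach–Mazur distance of Euclidean balls.*

## 7 Sharpness and Comparison with Barriers

One family of cones settles both remaining questions. For $\omega\ge1$ and $x\in\mathbb R^m$, with positive and negative parts $x_+$ and $x_-$, let

$$f(x)=\omega\|x_+\|^2+\omega^{-1}\|x_-\|^2,\qquad K_{m,\omega}=\{(t_1,t_2,x)\mid t_1,t_2\ge0,\ 2t_1t_2\ge f(x)\}.$$

The Cauchy–Schwarz inequality gives $-x^Ty\le\sqrt{f(x)f(y)}$. Hence

$$(1,1,y)\in K_{m,\omega}\cap K_{m,\omega}^*\quad\text{if }f(y)\le2. \tag{17}$$

**Lemma 7.1** *We have $\kappa(K_{m,\omega})\le1+\omega$, and $\kappa(K_{m,\omega})\ge(1+\omega)/2$ if $m\ge\omega$. The vectors $z=\frac{1+\omega}2(1,1,0)$ and $s=(1,1,0)$ form a rounded pair.*

*Proof.* Put $g=f/2$. This function is $\omega^{-1}$-strongly convex and has an $\omega$-Lipschitz gradient. Given an interior dual vector $(s_1,s_2,y)$, choose $x_0$ with $\nabla g(x_0)=-y/s_1$, and substitute

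$$x'=x-t_2x_0,\qquad t_1'=t_1-t_2g(x_0)-\nabla g(x_0)^Tx'.$$

In the new variables, the cone lies between the two circular cones

$$\{2t_1't_2\ge\omega\|x'\|^2\}\quad\text{and}\quad\{2t_1't_2\ge\omega^{-1}\|x'\|^2\},\qquad t_1',t_2\ge0.$$

The functional becomes $s_1t_1'+s_2't_2$, with both coefficients positive. Multiplying $t_1'$, $t_2$, and $x'$ by $s_1$, $s_2'$, and $\sqrt{s_1s_2'}$ preserves both circular cones and makes the coefficients equal to 1. The cross-sections of these cones are then the concentric ellipsoids

$$(t_1'-t_2)^2+2\omega^{\pm1}\|x'\|^2\le1.$$

Lemma 2.2 applies with $R=\omega$. This gives the upper bound and, for $s=(1,1,0)$, the stated pair.

By (17), the vectors $x_i=y_i=(1,1,-\sqrt{2\omega}\,e_i)$ define a slack matrix. Its diagonal entries are $2+2\omega$, and its other entries are 2. Its ratio in Theorem 5.3 is $m(1+\omega)/(m+\omega)$. ∎

**Theorem 7.2** *Let $m\ge10^9\omega^5$, $K=K_{m,\omega}$, and $\kappa=1+\omega$. Then the conclusion of Theorem 6.4 holds with the bound $\omega/700-2$. In particular, the exponent of $\kappa$ in Theorem 4.2 cannot be reduced for deterministic methods.*

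*Proof.* We show that the opponent survives $T=\lfloor\omega/700\rfloor$ queries at the pair of Lemma 7.1. It keeps a set $\mathcal I$ of coordinates, initially all $m+2$ of them. It also keeps surjections $A:X\to\mathbb R^{\mathcal I}$ and $B:Y\to\mathbb R^{\mathcal I}$ satisfying (13), initially identities. Queries with $c'=0$ change nothing and are ignored below.

For any other query, apply Lemmas 6.2 and 6.3, with $a$ and $b$ uniformly distributed over the coordinate vectors of $\mathbb R^{\mathcal I}$. A coordinate is admissible if it is not one of the first two, and if every earlier $\xi/\|\xi\|$ and $\eta/\|\eta\|$ has magnitude at most $\omega^{-2}$ there. At most $2+2T\omega^4$ coordinates are excluded, and $|\mathcal I|\ge m-2T$, so Lemma 6.3 applies. By (iii), its four coordinates are distinct.

Let $d=(2,2,0)$. By (i) and (ii), we can select distinct admissible coordinates $p$ and $q$ with

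$$|\eta_p|\ge\frac{\|\eta\|}{12},\qquad\frac{\eta^Td_{\mathcal I}}{\eta_p}\ge0,\qquad|\xi_q|\ge\frac{\|\xi\|}{12},\qquad\frac{\xi^Td_{\mathcal I}}{\xi_q}\ge0.$$

After answering, the opponent updates the maps on the new spaces $X$ and $Y$. It subtracts from $Ax$ the multiple of $\xi$ that annihilates coordinate $q$, and from $By$ the multiple of $\eta$ that annihilates coordinate $p$. It then deletes both coordinates. The new maps are onto, and (13) persists because $\eta\perp Ax$, $\xi\perp By$, and $\xi\perp\eta$.

At the end, construct a vector $\hat x=(2,2,x)$, with $x$ supported on the chosen coordinates $p$. Go through the queries in reverse order, and choose each $x_p$ so that $\eta^T\hat x_{\mathcal I}=0$ for that query's $\eta$ and $\mathcal I$. Since $\hat x$ vanishes at every $q$, forward induction shows that $\hat x\in X$ and $A\hat x=\hat x_{\mathcal I}$ at every stage.

We claim that $x_p\in[-35,1/\omega]$. The first two coordinates contribute a number in $[-24\sqrt2,0]$ to $x_p$. By admissibility and backward induction, the later coordinates contribute at most $12\cdot35\,T\omega^{-2}\le1/\omega$ in magnitude. This proves the claim, and so

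$$f(x)\le35^2T/\omega\le2.$$

In the same way we obtain $\hat y=(2,2,y)\in Y$ with $f(y)\le2$ and $y$ supported on the coordinates $q$. By (17), the vectors $\bar x=\frac{1+\omega}2\hat x$ and $\bar y=\hat y$ satisfy (15), with $\bar x^T\bar y=4z^Ts$. Lemma 6.1 completes the proof. ∎

The last result rests on the fact that, in high dimension, a function with a Lipschitz gradient need not be close to any function with a controlled third derivative. This phenomenon goes back to work on approximation in Hilbert space [10], and a related obstruction for $\ell_p$ balls appears in [2].

**Theorem 7.3** *The cone $K_{m,2}$ has $\kappa\le3$, but every $\vartheta$-self-concordant barrier for it has $\vartheta\ge m^{1/7}/8$.*

*Proof.* The bound on $\kappa$ is part of Lemma 7.1. Restricting the barrier to $t_2=1$ gives a $\vartheta$-self-concordant barrier $F$ for $\Omega=\{(t,x)\mid t\ge g(x)\}$, where $g=f/2$ has a 2-Lipschitz gradient. At an interior point $p$, the following standard facts hold [12, Sections 4.1 and 4.2]:

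(a) $F'(p)^T(p'-p)\le\vartheta$ for $p'\in\Omega$;

(b) $p+d\in\Omega$ if $F''(p)[d,d]\le1$;

(c) $F''(p)[d,d]\le9\vartheta^2$ if $p\pm d\in\Omega$;

(d) $|F'''(p)[d,d,d]|\le2F''(p)[d,d]^{3/2}$.

By (a), $0\le-\partial_tF\le\vartheta/(t-g(x))$. By (b), $\partial_t^2F\ge(t-g(x))^{-2}$, and integration to infinity gives $-\partial_tF\ge1/(t-g(x))$. There is therefore a unique $t(x)$ at which $\partial_tF=-1$, and $t(x)\ge g(x)+1$.

Put $\Phi(x)=F(t(x),x)+t(x)$ and $E(x)=\nabla\Phi(x)-\nabla g(x)$. By (a),

$$g(x')\ge g(x)+\nabla\Phi(x)^T(x'-x)-\vartheta\qquad\text{for all }x'.$$

Taking $x'=x+E(x)/2$ and using the Lipschitz bound on $\nabla g$, we find that

$$\|E(x)\|^2\le4\vartheta. \tag{18}$$

Fix $j$, and let $p=(t(x),x)$ and $d=(\partial_jt(x),e_j)$. Differentiating $\partial_tF=-1$ gives $F''(p)[d,(1,0)]=0$. It follows that

$$\partial_j^2\Phi=F''(p)[d,d],\qquad\partial_j^3\Phi=F'''(p)[d,d,d],$$

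and that $d$ minimizes $F''(p)[d,d]$ among vectors whose $x$-part is $e_j$. Since $t(x)\ge g(x)+1$, both points $p\pm(\partial_jg(x),e_j)$ lie in $\Omega$. Now (c) and (d) give $|\partial_j^3\Phi|\le54\vartheta^3$.

Let $\delta=1/(108\vartheta^3)$, and let $x_j$ take the values $-\delta,0,\delta$ while the other coordinates stay fixed. The second difference of $\partial_j\Phi$ is at most $\delta/2$ in magnitude, whereas that of $\partial_jg$ equals $3\delta/2$. The second difference of $E_j$ is thus at least $\delta$ in magnitude. By Cauchy–Schwarz, the mean of $E_j^2$ over the three points is at least $\delta^2/18$.

Averaging (18) over $x\in\{-\delta,0,\delta\}^m$ gives $m\delta^2/18\le4\vartheta$. Hence $m\le10^6\vartheta^7$, which proves the theorem. ∎

For $K_{m,2}$, Theorem 4.2 needs $O(\log(1/\epsilon))$ solves in every dimension, while every bound of order $\sqrt\vartheta\log(1/\epsilon)$ grows with $m$. We leave open where a given cone lies between $\sqrt\kappa$ and $\kappa$, and whether Corollary 6.5 extends to randomized methods.

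## References

[1] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2 (2009), pp. 183–202.

[2] S. Bubeck, M. B. Cohen, Y. T. Lee, and Y. Li, *An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time*, in Proc. 50th ACM Symposium on Theory of Computing, 2018; arXiv:1711.01328.

[3] J. Dahl, L. Tunçel, and L. Vandenberghe, *New complexity bounds for primal-dual interior-point algorithms in conic optimization*, arXiv:2509.10263, 2025.

[4] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[5] R. Hildebrand, *A lower bound on the barrier parameter of barriers for convex cones*, Math. Programming, 142 (2013), pp. 311–329.

[6] F. John, *Extremum problems with inequalities as subsidiary conditions*, in Studies and Essays Presented to R. Courant on His 60th Birthday, Interscience, New York, 1948, pp. 187–204.

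[7] N. Karmarkar, *A new polynomial-time algorithm for linear programming*, Combinatorica, 4 (1984), pp. 373–395.

[8] M. Kojima, S. Mizuno, and A. Yoshise, *A polynomial-time algorithm for a class of linear complementarity problems*, Math. Programming, 44 (1989), pp. 1–26.

[9] T. Lee, A. Shraibman, and R. Špalek, *A direct product theorem for discrepancy*, in Proc. 23rd IEEE Conference on Computational Complexity, 2008.

[10] A. S. Nemirovskii and S. M. Semenov, *On polynomial approximation of functions on Hilbert space*, Math. USSR-Sbornik, 21 (1973), pp. 255–277.

[11] A. S. Nemirovskii and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[12] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[13] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

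[14] J. Renegar and M. Sondjaja, *A polynomial-time affine-scaling method for semidefinite and hyperbolic programming*, arXiv:1410.6734, 2014.

[15] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[16] S. J. Wright, *A path-following infeasible-interior-point algorithm for linear complementarity problems*, Preprint MCS-P334-1192, Argonne National Laboratory, Argonne, Illinois, November 1992.
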